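# Speed-$N^2$ Deviations of the Sherrington–Kirkpatrick Model beyond Gaussian Disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the probability $\exp[-N^2L+o(N^2)]$ that the free energy of the zero-field Ising Sherrington–Kirkpatrick model exceeds its typical value by an extensive amount. For couplings with any symmetric log-concave density we obtain $L$ for deviations of every size and at every temperature, zero included. The same formula holds for symmetric densities that are bounded smooth perturbations of a Gaussian, possibly with several peaks, at every positive temperature and for deviations below a fixed threshold. The rate is a minimum of the sum of two costs. One is the Cramér transform of a squared coupling. The other is a constrained Coulomb energy that does not depend on the law of the couplings. The constraint involves the pressure of orthogonally invariant spin glasses, whose existence we take from a recent preprint. Discrete couplings are not covered.

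---

A mean-field spin glass has two very different kinds of rare samples. Those with an atypically low free energy have probability $e^{-O(N)}$. For the Gaussian Sherrington–Kirkpatrick (SK) model they are now well understood [1–3], and the typical fluctuations have a limit law [4]. For samples with an atypically high free energy, Parisi and Rizzo [5] predicted the much smaller probability $\exp[-N^2L]$. Resumming a divergent expansion with a negative, extensive number of replicas, they found $L\propto\Delta^{12/5}$ for a small deviation $\Delta$ in the spin-glass phase, and argued that this behaviour is universal. Huang and Sellke proved a bound of speed $N^2$ for spherical models [6]. For Ising spins this speed is listed as an expectation in [2], and we know of no published determination of $L$.

For spherical spins and Gaussian two-body couplings the problem reduces to a Coulomb gas [7,8]. That reduction uses the rotation invariance of both the spins and the disorder. The Ising model with non-Gaussian couplings has neither. Its typical free energy depends only on the variance of the couplings [9], but an event of probability $e^{-cN^2}$ can change the law of every coupling by an amount of order one. The exact rates found in [10] for the largest eigenvalue of non-Gaussian matrices concern the other tail, of speed $N$.

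Here we compute $L$ without either invariance. For Gaussian couplings we show that averaging the optimal transport map over rotations loses nothing. We then deform the law of the couplings. The key fact is that, in the rare samples, the rest of the system acts on one coupling through an asymptotically quadratic potential. We prove this by a central limit theorem that assumes nothing about the organization of the Gibbs states, so replica symmetry breaking is no obstacle.

For a real symmetric $N\times N$ matrix $A$ and $0<\beta<\infty$ put
$$F(A)=\ln 2^{-N}\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\beta\sum_{i<j}A_{ij}\sigma_i\sigma_j\Big).$$
This function is convex, $F\ge F(0)=0$, and $|F(A)-F(A')|\le\beta N\|A-A'\|$ in operator norm. It is invariant under permutations of the sites and under the gauge transformations $A_{ij}\to\tau_i\tau_jA_{ij}$, $\tau_i=\pm1$.

The SK model has $J_{ij}=x_{ij}/\sqrt N$, where the $M=N(N-1)/2$ couplings $x_{ij}$ are independent with law $\mu$. For unit variance $F(J)/N$ tends to a constant $f_{\rm typ}$. The physical free energy has the opposite sign, so the positive deviations of [5] are the events $F(J)\le Nf$ with $f<f_{\rm typ}$.

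Let $\mathcal M$ be the set of centred, compactly supported probability measures on $\mathbb R$. For $\nu\in\mathcal M$, let $D_N$ be the diagonal matrix of its $N$ quantiles and $O$ a Haar orthogonal matrix. The model with couplings $OD_NO^T$ goes back to [11]. By the main theorem of the preprint [12], the limit
$$\mathcal P(\nu)=\lim_{N\to\infty}N^{-1}\,\mathbb E F(OD_NO^T)$$
exists at every temperature and is given by a variational formula. We use only its existence. For the semicircle law of variance one it equals $f_{\rm typ}$. With $\Sigma(\nu)=\iint\ln|y-y'|\,d\nu\,d\nu$, define
$$I_\mu(v)=\sup_{c\in\mathbb R}\Big[-\frac{cv}2-\ln\int e^{-cy^2/2}d\mu\Big],$$
$$\ell_f(v)=\frac{\ln v}4-\frac18-\frac12\sup\Big\{\Sigma(\nu):\nu\in\mathcal M,\ \int y^2d\nu\le v,\ \mathcal P(\nu)\le f\Big\},\tag{1}$$
$$L_\mu(f)=\min_{v>0}\Big[\tfrac12I_\mu(v)+\ell_f(v)\Big].\tag{2}$$

**Theorem.** *Let $\mu$ be symmetric with variance one. Then*
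$$\lim_{N\to\infty}-\frac1{N^2}\ln\mathbb P\big(F(J)\le Nf\big)=L_\mu(f)\tag{3}$$
*in each of the following cases.*

*(a) $\mu$ has a log-concave density, and $f>0$.*

*(b) $\mu$ has density proportional to $\exp(-\theta_1y^2/2-V_0(y))$, where $\theta_1>0$ and $V_0$ and each of its derivatives are bounded, and $f>f_{\rm typ}-\Delta_0$ for a certain $\Delta_0(\mu,\beta)>0$.*

*The function $L_\mu$ is finite and continuous, and it is positive exactly for $f<f_{\rm typ}$. In case (a), (3) also holds with $F(J)$ replaced by $\max_\sigma\sum_{i<j}J_{ij}\sigma_i\sigma_j$ and $\mathcal P$ by $\lim_{\beta\to\infty}\mathcal P/\beta$.*

Case (a) includes uniform and two-sided exponential couplings. Case (b) includes laws arbitrarily close, in the weak topology, to $\pm1$ couplings.

We first record some properties of (2). Under linear interpolation of quantile functions, $\Sigma$ is concave, while $\mathcal P$ and the second moment are convex. The supremum in (1) is therefore jointly concave in $(v,f)$. It is finite, because a narrow semicircle is admissible and $\Sigma\le\frac12\ln v-\frac14$. Thus $\ell$ is continuous and nonnegative.

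Contracting $\nu$ by a factor $r\le1$ adds $\ln r$ to $\Sigma$ and multiplies $\mathcal P$ by at most $r$, so $\ell_f$ is nondecreasing. The function $I_\mu$ vanishes at the variance of $\mu$, is positive below it, and diverges at zero. Hence the minimum in (2) is attained at some $v_*$ not exceeding that variance, and $L_\mu$ is continuous. Below, $K$ and $c$ are positive constants that may depend on all fixed parameters, but not on $N$.

The deformation will start from Gaussian couplings, which we treat by comparison with an auxiliary model. Fix an integer $n$, a real $d_0$, and $d_1,\dots,d_{n-1}\ge0$. Let $X$ have $N$ rows, $\lfloor(n-1)N/n\rfloor$ columns and independent centred Gaussian entries of variance $1/N$. Let $X_r$ consist of its first $\lfloor rN/n\rfloor$ columns, and put
$$X_r^+=(X_r^TX_r)^{-1}X_r^T,\qquad\Pi_r=X_rX_r^+,\qquad A(X)=d_0-\sum_{r=1}^{n-1}d_r\Pi_r,$$
with $\Pi_0=0$ and $\Pi_n=1$. Write $\langle\cdot\rangle$ for the Gibbs average with weight $e^H$, $H=\beta\sigma^TA\sigma/2$, and $C(X)=\langle\sigma\sigma^T\rangle$.

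Set $a_r=(1-\Pi_r)\sigma/\sqrt N$ and $b_r=X_r^+\sigma/\sqrt N$, padding with zeros where needed. A variation $E$ of $X$ gives
$$\begin{aligned}da_r&=-(1-\Pi_r)Eb_r-(X_r^+)^TE^Ta_r,\\ db_r&=-X_r^+Eb_r+(X_r^TX_r)^{-1}E^Ta_r,\\ dH&=-\beta N\textstyle\sum_{r\ge1}d_r\,a_r^TEb_r.\end{aligned}\tag{4}$$

Outside an event of probability $e^{-cN}$, the singular values of $X$ lie in a fixed compact subset of $(0,\infty)$. When differentiating, we replace the inverse of $X_r^TX_r$ by a smooth compactly supported function of it that agrees with the inverse off this event. All vectors and matrices in (4) are then bounded, with bounded derivatives. The exceptional event contributes $N^{O(1)}e^{-cN}$, which we omit.

**Lemma 1.** *For every $r$ and every set $S$ of sites, $\mathbb E\langle\exp(cN\sum_{i\in S}a_{r,i}^2)\rangle\le e^{K|S|}$.*

*Proof.* Since $|a_r|\le1$, we may assume $k=|S|\le N/4n^2$. Let $\mathcal E_r$ be the range of $\Pi_r-\Pi_{r-1}$. Let $W$ be the span of the projections of the basis vectors $e_i$, $i\in S$, on $\mathcal E_1,\dots,\mathcal E_n$. It has dimension at most $nk$, is invariant under every $\Pi_r$, and splits orthogonally as $\mathbb R^S\oplus W'$. Hence
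$$N\sum_{i\in S}a_{r,i}^2\le Z:=|P_W\sigma|^2=k+|P_{W'}\sigma|^2.$$

Let $A^+$ equal $A$ on $W^\perp$ and $d_0$ on $W$. It is determined by the spaces $\mathcal E_r\cap W^\perp$, $r<n$. Given these spaces, rotation invariance makes $W'$ uniform in their orthogonal complement in $\mathbb R^{S^c}$, whose dimension is at least $N/n-k$. The Gibbs average of $A^+$ therefore satisfies $\mathbb E\langle e^{cZ}\rangle^+\le e^{Kk}$.

Since $0\preceq A^+-A\preceq KP_W$, Jensen's inequality gives
$$\langle e^{cZ}\rangle\le\langle e^{cZ}\rangle^+e^{K\langle Z\rangle^+}\le\big(\langle e^{cZ}\rangle^+\big)^{1+K/c}.$$
Taking the power $1/(1+K/c)$ and using Jensen's inequality again proves the claim. ∎

Next we need disorder chaos with exponential precision. We adapt Chatterjee's argument for the SK model [13], which builds on an idea of Latała. Let $X,X'$ have entrywise correlation $\rho$. Draw $\sigma$ and $\tau$ from their Gibbs measures and put $R=\sigma\cdot\tau/N$.

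**Lemma 2.** *For each $0<\rho<1$ there is $\gamma>0$ such that $\mathbb E\langle R^{2k}\rangle_\rho\le(Kk/N)^{\gamma k}$ for all $k\ge1$.*

*Proof.* Let $Q(\sigma,\tau)=\sum_{r,s}[(a_r\cdot a_s')^2+(b_r\cdot b_s')^2]\ge R^2$ and $\Psi(\rho,u)=\mathbb E\langle e^{uNQ}\rangle_\rho$. We keep $u$ so small that the exceptional event remains negligible.

Take $\rho=0$ first. Rotating each block of columns of $X'$ preserves $A(X')$ and rotates $b_s'$. Thus $\sqrt N\,b_r\cdot b_s'$ is sub-Gaussian. For $\xi=\sqrt Na_r$, $\xi'=\sqrt Na_s'$ and small $|t|$, gauge symmetry gives
$$\mathbb E\langle e^{t\xi\cdot\xi'}\rangle=\mathbb E\Big\langle\prod_i\cosh(t\xi_i\xi_i')\Big\rangle\le\mathbb E\Big\langle\prod_i\big(1+Kt^2e^{c\xi_i^2+c\xi_i'^2}\big)\Big\rangle\le e^{KNt^2}.$$
The last step expands the product and applies Lemma 1. For other $t$ the bound follows from $|\xi\cdot\xi'|\le N$. By Hölder's inequality, $\Psi(0,u_0)\le K$ for some $u_0>0$.

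Gaussian interpolation gives
$$\partial_\rho\Psi=\frac1N\mathbb E\Big\langle e^{uNQ}\Big[\big(\nabla H-\langle\nabla H\rangle+uN\nabla Q\big)\cdot\big(\nabla'H'-\langle\nabla'H'\rangle+uN\nabla'Q\big)+uN\,\nabla\!\cdot\!\nabla'Q\Big]\Big\rangle,$$
where $\nabla,\nabla'$ act on $X,X'$. By (4), the $X$-gradient of each overlap is a sum of bounded rank-one matrices, each having some $a_r$ or $b_r$ as a factor. Consequently
$$|\nabla H(\sigma)\cdot\nabla'H'(\tau)|\le KN^2Q(\sigma,\tau),\qquad|\nabla Q\cdot\nabla'Q|\le KQ,$$
$$|\nabla Q(\sigma,\tau)\cdot\nabla'H'(\tilde\tau)|\le KN\sqrt{Q(\sigma,\tau)Q(\sigma,\tilde\tau)},$$
and symmetrically in the two systems. Applying $\nabla\cdot\nabla'$ to an overlap produces bounded terms, and overlaps multiplied by traces of size $O(N)$. Hence $|\nabla\cdot\nabla'Q|\le K(NQ+1)$.

The variable $Q$ has the same law for every pair consisting of one replica from each system. The rearrangement inequality therefore bounds $N\mathbb E\langle Q(\tilde\sigma,\tilde\tau)e^{uNQ(\sigma,\tau)}\rangle$ by $\partial_u\Psi$ for every such pair. We obtain $\partial_\rho\Psi\le K\partial_u\Psi+K\Psi$. Integrating along $u=u_0-K\rho$ gives $\Psi(\rho,u_0/2)\le K$ for $\rho\le\rho_0$, with $\rho_0>0$. This proves the lemma in that range with $\gamma=1$.

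Finally, the Hermite expansion shows that $\mathbb E\langle R^{2k}\rangle_\rho$ is a power series in $\rho$ with nonnegative coefficients of sum at most one. For $\rho=\rho_0^\gamma$ with $\gamma<1$, Hölder's inequality completes the proof. ∎

Let $\mathcal N_w$ be the operator that multiplies the Hermite component of degree $d$ of a function of $X$ by $w^d$. For real $|w|\le1$ it averages over a $w$-correlated copy of $X$. Call a matrix function $B$ *equivariant* if $B(OX)=OB(X)O^T$ for all orthogonal $O$.

**Lemma 3.** *Let $Y(X)$ be symmetric, with $\mathbb E\|Y\|^2\le K$ and $\mathbb E\operatorname{Tr}YB=0$ for every square-integrable equivariant $B$. Then $\mathbb E\operatorname{Tr}(Y\mathcal N_wC)=o(N)$ for each $0<w<1$.*

*Proof.* Consider first the component $C^{(d)}$ of fixed degree $d$. It is given by the tensor $\Gamma$ of expected $d$-th derivatives of $C_{ij}$ with respect to the entries of $\sqrt NX$. This tensor has $d+2$ site indices and $d$ column indices.

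By (4), each derivative is $N^{-d/2}$ times a replicated Gibbs average of a fixed polynomial in bounded matrix entries and coordinates of $\sqrt Na_r$ and $\sqrt Nb_r$. These coordinates have bounded moments, by Lemma 1 and by rotation of the columns. So every entry of $\Gamma$ is $O(N^{-d/2})$. Sign changes of rows and columns show that an entry vanishes unless each site and each column occurs an even number of times. In particular, only $O(N^{d/2})$ tuples of columns contribute.

For fixed columns, $\Gamma$ depends only on the pattern of coincidences among the sites. Let $\Gamma'$ be the sum, over pairings of the site indices, of the corresponding product of Kronecker deltas times the value of $\Gamma$ on that pattern. The Hermite polynomial defined by $\Gamma'$ is equivariant. The difference $\Gamma-\Gamma'$ is supported on tuples with at most $d/2$ distinct sites, so its squared Euclidean norm is $O(1)$. Hence
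$$\mathbb E\operatorname{Tr}YC^{(d)}=O(\sqrt N).\tag{5}$$

To sum over degrees, fix $w<w_1<1$ and let $\bar C=\mathcal N_{w_1}C$, a positive semidefinite matrix of trace $N$. Let $s_k$ be the sum of its $k$ largest eigenvalues. We use the argument behind Welch's bound [14]. Project the tensor $\mathcal N_{w_1}\langle(\sigma/\sqrt N)^{\otimes2k}\rangle$, in each index, on the corresponding $k$ eigenvectors. This gives a positive operator on symmetric $k$-tensors, with trace at least $(s_k/N)^k$ and rank at most $4^k$. Its squared Hilbert–Schmidt norm is thus at least $4^{-k}(s_k/N)^{2k}$. Before projection, the mean squared norm is $\mathbb E\langle R^{2k}\rangle_{w_1^2}$. Lemma 2 yields
$$(\mathbb Es_k^2)^{1/2}\le KN(k/N)^{\gamma/2}.$$

Write $\bar C=\sum_{j\ge0}\bar C_j$, where $\bar C_j$ keeps the eigenvalues whose positions in decreasing order lie in $(2^{-j-1}N,2^{-j}N]$. Then $\|\bar C_j\|\le2^{j+1}$. The function $g_j(z)=N^{-1}\mathbb E\operatorname{Tr}(Y\mathcal N_z\bar C_j)$ is analytic in the unit disc and bounded there by $K2^j$. On $[-1,1]$ the estimate of $s_k$ bounds it by $K2^{-j\gamma/2}$.

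By the two-constants theorem in each half-disc, $\sum_jg_j$ is bounded uniformly in $N$ on a connected open neighbourhood of $(-1,1)$. Its Taylor coefficients at zero tend to zero by (5). Montel's theorem shows that it tends to zero at $z=w/w_1$. ∎

We can now prove (3) for Gaussian couplings. By scaling we may take unit variance. Adding an independent diagonal, which $F$ ignores, turns $J$ into a matrix $G$ with density proportional to $e^{-N\operatorname{Tr}G^2/4}$. Formula (2) becomes the infimum, subject to $\mathcal P(\nu)\le f$, of the rate function of Ben Arous and Guionnet [7],
$$\mathcal I(\nu)=\tfrac14\int y^2d\nu-\tfrac12\Sigma(\nu)-\tfrac38 .$$

For the lower bound on the probability, take an admissible $\nu$ with $\mathcal I(\nu)<\infty$. Contract it slightly and add a small increasing affine function of mean zero to its quantile function. This raises $\mathcal I$ arbitrarily little, gives $\mathcal P(\nu)<f$, and separates consecutive quantiles by $c/N$. The joint eigenvalue density gives the cube of side $N^{-2}$ around the quantiles the probability $\exp[-N^2\mathcal I(\nu)+o(N^2)]$. Given this event, $F$ has mean $N\mathcal P(\nu)+o(N)$. By Markov's inequality, $F\le Nf$ then holds with probability bounded below.

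For the upper bound, let $T$ be the Brenier map from the law of $G$ to its conditioning on the convex set $\{F\le Nf\}$. It is the gradient of a convex function, and it is 1-Lipschitz by Caffarelli's theorem [15]. Both properties pass to
$$\bar T(G)=\int O^TT(OGO^T)O\,dO.$$
The relative entropy of $T(G)$ with respect to $G$ is
$$\mathbb E\big[\tfrac N4\operatorname{Tr}(T(G)^2-G^2)-\ln\det\nabla T(G)\big].$$
This expression is convex in $T$ [16] and invariant under rotations. The relative entropy of $\bar T(G)$ is therefore at most that of $T(G)$, which equals $-\ln\mathbb P(F\le Nf)$.

Since $\bar T$ commutes with rotations, $\bar T(G)$ is diagonal in the eigenbasis of $G$. Let $t_k$ be its eigenvalue attached to the $k$-th smallest eigenvalue $\lambda_k$ of $G$. Comparing $G$ with the matrix in which two eigenvectors are exchanged, monotonicity and contraction give $0\le t_k-t_l\le\lambda_k-\lambda_l$ for $k>l$. Each $t_k$ obeys Gaussian concentration, and $\sum_k\mathbb Et_k=0$.

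Thus every subsequence has a further one along which the $t_k$ converge, uniformly in $k$ and in mean, to the continuous quantile function of some $\nu\in\mathcal M$. The large deviation upper bound of [7] and the entropy inequality give, along it,
$$\liminf-N^{-2}\ln\mathbb P(F\le Nf)\ge\mathcal I(\nu).$$

It remains to show that $\mathcal P(\nu)\le f$. Couple $X$ and $G$ so that $\Pi_r$ projects on the lowest $\lfloor rN/n\rfloor$ eigenvectors of $G$, with $X$ and $G$ independent given these projections. The pair is jointly rotation invariant. Given $\epsilon>0$, choose $n$ and the $d_r$ so that the eigenvalues of $A(X)$ are within $\epsilon$ of the quantiles of $\nu$. Then take a $w$-correlated copy $X'$ of $X$ with $\mathbb E\|A(X')-A(X)\|\le\epsilon$. Convexity gives
$$\begin{aligned}Nf\ge\mathbb EF(T(G))&\ge\mathbb EF(A(X'))+\tfrac\beta2\mathbb E\operatorname{Tr}\big[(C(X')-1)(T(G)-A(X'))\big]\\&\ge N\mathcal P(\nu)-3\beta\epsilon N+\tfrac\beta2\mathbb E\operatorname{Tr}(Y\mathcal N_wC)-o(N),\end{aligned}$$
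where $Y=\mathbb E[T(G)-\bar T(G)\mid X]$.

Joint invariance makes $Y$ orthogonal to all equivariant functions. The matrix $T(G)$ is centred by gauge symmetry and Lipschitz in $G$, so Gaussian concentration and a net on the sphere give $\mathbb E\|Y\|^2\le K$. Lemma 3 now yields $\mathcal P(\nu)\le f$. This proves the Gaussian case.

We have also shown that the infimum of $\mathcal I$ is attained. Since $\mathcal I$ vanishes only at the semicircle, the Gaussian rate is positive exactly for $f<f_{\rm typ}$. The same holds for every $\mu$ in the theorem, because $L_\mu(f)=0$ is equivalent to $\ell_f(1)=0$.

We turn to non-Gaussian couplings. Until the final approximation, $\mu$ has density proportional to $\exp(-\theta_1y^2/2-V_0)$ in both cases. In case (a) we take $V_0$ even, convex and smooth, with each derivative bounded, and we allow any variance. For $0\le t\le1$ and $b>0$ put
$$\Lambda(t,b)=\ln\int e^{-tV_0(y)-by^2/2}dy.$$
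The variance $v=-2\partial_b\Lambda$ decreases strictly in $b$. Let $b(t,v)$ be its inverse and $D(t,v)=\Lambda(t,b(t,v))+b(t,v)v/2$. Then $\partial_vD=b/2$, $\partial_tD=\partial_t\Lambda$, $D(0,v)=\frac12\ln(2\pi ev)$, and
$$I_\mu(v)=\Lambda(1,\theta_1)+\theta_1v/2-D(1,v).\tag{6}$$

We deform the couplings through the potentials $V=tV_0+\theta y^2/2$. The parameters $(t,\theta)$ range over a thin strip around the curve
$$\theta(t)=\theta_1+b(t,v_*)-b(1,v_*).\tag{7}$$
In case (a), $V_0$ and $y^2$ are positively correlated, so the variance decreases with $t$. Hence the curve is defined and $\theta(t)\ge\theta_1$. In case (b), $v_*\to1$ as $\Delta_0\to0$, so the curve approaches $b(t,1)>0$. The variances of the laws $e^{-V}$ in the strip are then as close to one as we wish.

Fix $s>0$ as follows. In case (a) we require $V''\ge s$. In case (b) we require that every one-dimensional measure $e^{-V-\text{convex}}$ have spectral gap at least $2s$. The Holley–Stroock perturbation lemma provides such an $s$, uniformly for all small $\Delta_0$ and thin strips.

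Let $\mathcal U$ be convex, with all $\partial_k^2\mathcal U\le s$ in case (b). Then the measure proportional to $\exp(-\sum_kV(z_k)-\mathcal U(z))$ satisfies
$$\operatorname{Var}g\le\mathbb E\,\nabla g^T(s+\nabla^2\mathcal U)^{-1}\nabla g.\tag{8}$$
In case (a) this is the Brascamp–Lieb inequality. In case (b) we follow Helffer and Ledoux [17]. The one-dimensional gaps give
$$\mathbb E\big[(\partial_k^2u)^2+(V''+\partial_k^2\mathcal U)(\partial_ku)^2\big]\ge2s\,\mathbb E(\partial_ku)^2.$$
Bochner's formula for the Langevin generator $\mathcal L$ then gives $\mathbb E(\mathcal Lu)^2\ge\mathbb E\,\nabla u^T(s+\nabla^2\mathcal U)\nabla u$, and (8) follows by duality. The inequality extends by mollification to $\mathcal U$ with locally Lipschitz gradient. It persists when convex functions of single coordinates are added to $V$.

We soften the constraint $F\le Nf$ by setting
$$U=e^{F(J)-Nf},\qquad\tilde U=\inf_{r\ge0}\,(e^{-r}U+\lambda r),\qquad\lambda=\kappa N.$$
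With $K_0=e^{3\beta^2/2s}$, take $\kappa=16K_0/f$ in case (a) and $\kappa=s/4\beta^2$ in case (b). The function $\tilde U\le U$ is convex. It equals $U$ where $U\le\lambda$ and exceeds $\lambda$ elsewhere. Its diagonal second derivatives in $x$ are at most $\kappa\beta^2$. Thus (8) applies to the law $\mathbb P_*$ with density proportional to $\exp(-\sum V(x_{ij})-\tilde U)$. In particular, all moments of $x_{12}$ under $\mathbb P_*$ are bounded.

**Lemma 4.** *Throughout the strip, $\mathbb P_*(U\le\lambda/8K_0)\to1$. In case (b) this requires $\Delta_0$ and the width of the strip to be small enough.*

*Proof.* Let $\hat U=\min(U,\lambda)$, so that $\nabla\tilde U=\hat U\nabla F$. Convexity gives $x\cdot\nabla F\ge F$, and $\hat UF\ge Nf\hat U-1$. Integrating by parts,
$$Nf\,\mathbb E_*\hat U\le1+M\big(1-\mathbb E_*x_{12}V'(x_{12})\big).\tag{9}$$
In case (a), $yV'(y)\ge0$, so $\mathbb E_*\hat U\le N/f=\lambda/16K_0$.

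In case (b), let $\mu_V\propto e^{-V}$. Contracting $\mu_V$ by a factor close to one makes $F\le Nf$ typical [9], at a small cost in relative entropy per coupling. For any given $\epsilon>0$, our choice of parameters therefore ensures $\int e^{-\tilde U}d\mu_V^{\otimes M}\ge e^{-\epsilon M}$ for large $N$. By superadditivity, the law of $x_{12}$ under $\mathbb P_*$ has relative entropy at most $\epsilon$ with respect to $\mu_V$. Under $\mu_V$, the variable $yV'(y)$ has mean one and an exponential moment. The bracket in (9) is thus arbitrarily small, and again $\mathbb E_*\hat U\le\lambda/16K_0$.

Where $U<\lambda$ we have $\nabla^2\tilde U\succeq U\nabla F\nabla F^T$. Hence (8) gives $\operatorname{Var}_*\hat U\le\lambda$, and Chebyshev's inequality finishes the proof. ∎

The next lemma is the central step. Its conclusion is a Gaussian cavity field, of the kind postulated in the adaptive TAP method [18]. The end of its proof follows the scheme of second-order Poincaré inequalities [19].

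**Lemma 5.** *Let $a_\sigma$ be finitely many vectors of dimension at most $3N$ with entries $\pm\beta/\sqrt N$. Let $m_\sigma>0$ satisfy $\sum m_\sigma\le\lambda/8K_0$, and let $|\varepsilon_\sigma|\le K$. Put*
$$U_0=\sum_\sigma m_\sigma\cosh(a_\sigma\cdot z),\qquad h=N^{-1/2}\sum_\sigma\varepsilon_\sigma m_\sigma\cosh(a_\sigma\cdot z).$$
*Under $\pi\propto\exp(-\sum_kV(z_k)-U_0)$ we have $\operatorname{Var}h\le K$, and for each real $\omega$*
$$\mathbb Ee^{i\omega(h-\mathbb Eh)}-e^{-\omega^2\operatorname{Var}h/2}\to0,$$
*uniformly in the vectors, weights and coefficients.*

*Proof.* We first establish functional inequalities in the metric $\bar A=1+\sum m_\sigma a_\sigma a_\sigma^T$. Let $\varphi(u)=\cosh u-u^2/4$ and
$$\mathcal U=\tfrac14\sum m_\sigma(a_\sigma\cdot z)^2+\inf_{r\ge0}\Big[\lambda r+\sum m_\sigma\varphi\big((|a_\sigma\cdot z|-r)_+\big)\Big].$$
This function is convex, and $\nabla^2\mathcal U\succeq(\bar A-1)/2$. At the optimal $r$ we have $\sum m_\sigma\varphi'\le\lambda$, with equality if $r>0$. On $[0,\infty)$ we have $\varphi''\le2\varphi'+1$ and $\varphi'\le\cosh\le2\varphi$. These facts give
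$$\partial_k^2\mathcal U\le4\kappa\beta^2,\qquad\tfrac12\min(U_0,\lambda)\le\mathcal U\le U_0,\qquad\mathcal U=U_0\ \text{ where }U_0\le\lambda.$$

Let $\hat\pi\propto\exp(-\sum V-\mathcal U)$. Under the product law $e^{-\sum V}$, the mean of $U_0$ is at most $K_0\sum m_\sigma\le\lambda/8$. Jensen's inequality bounds the normalizing constants, and shows that $U_0>\lambda/2$ has probability at most $e^{-\lambda/8}$ under both $\pi$ and $\hat\pi$. In particular $\pi\le2\hat\pi$.

We use the conservation of entropy under stochastic localization [20]. Suppose that all tilts of a measure by $e^{y\cdot z-q|z|^2/2}$, $0\le q\le q_1$, have covariance at most $1/s$. Then the measure is a mixture of such tilts with $q=q_1$, and the entropy of a nonnegative function is at most $e^{q_1/s}$ times its average entropy in the components.

For $\hat\pi$ the hypothesis follows from (8). For a fixed large $q_1$, the potential of each component has Hessian at least $\bar A/2$. By the Bakry–Émery criterion, $\hat\pi$ satisfies a logarithmic Sobolev inequality with constant $K$ in the coordinates $\bar A^{1/2}z$. We use these coordinates from now on.

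The potential of $\pi$ now reads $W=\sum_aw_a(a\cdot z)$, where
$$\sum_am_aaa^T=1,\qquad|a|\le K,\qquad\sum_am_a\le KN.\tag{10}$$
Each term has either $w_a=m_a\cosh$, or $w_a=V$ and $m_a=1$. Thus $\nabla^2W\succeq-K$. Since $\hat\pi$ is even, $a\cdot z$ is sub-Gaussian and $c_a=\cosh(a\cdot z)$ has bounded moments.

Under $\hat\pi$, Poincaré's inequality gives $\mathbb Eg^4\le K\mathbb E|\nabla g|^4$ for odd $g$. The entropy inequality gives $\mathbb E(a\cdot z)^2G^2\le K\mathbb E(G^2+|\nabla G|^2)$ for any $G$. Take $G=\sqrt{c_a}\,g^2$ and split according to whether $|a\cdot z|\le r$. This yields
$$\mathbb Ec_ag^4\le\cosh r\ \mathbb Eg^4+Kr^{-2}\,\mathbb Ec_a(g^4+|\nabla g|^4).$$
Choosing $r$ large, we obtain for every $\delta>0$ and every odd $g$
$$\mathbb Ec_ag^4\le\delta\,\mathbb Ec_a|\nabla g|^4+K_\delta\,\mathbb E|\nabla g|^4.\tag{11}$$

Apply these inequalities after multiplying by a smooth function of $U_0$ that equals one below $\lambda/2$ and zero above $\lambda$. The two Poincaré inequalities and (11) then hold under $\pi$, up to an additive $e^{-cN}$, whenever the moments of $g$ and $\nabla g$ grow polynomially in $N$. All remaining expectations are under $\pi$.

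Let $h_\tau=e^{\tau\mathcal L}h$, with $\mathcal L=\Delta-\nabla W\cdot\nabla$, and let $B=\nabla^2h_\tau$. The function $h_\tau$ is even. Differentiating the diffusion with respect to its starting point, and using $\nabla^2W\succeq-K$, gives $|\nabla h_\tau|\le e^{K\tau}e^{\tau\mathcal L}|\nabla h|$. For bounded $\tau$, the same differentiation and stationarity give polynomial moment bounds on every higher derivative. These bounds justify the calculations below.

By (10) and Jensen's inequality,
$$|\nabla h|^2\le\frac KN\sum m_ac_a^2,\qquad\operatorname{Tr}(\nabla^2h)^4\le\frac K{N^2}\sum m_ac_a^4 .$$
Hence $\mathbb E|\nabla h|^4\le K$, $\operatorname{Var}h\le K$, and $\mathbb E\operatorname{Tr}B^4\le K/N$ at $\tau=0$. The Hessian evolves by
$$\partial_\tau B=\mathcal LB-\nabla^2W\,B-B\,\nabla^2W-\sum_aw_a'''\,(a\cdot\nabla h_\tau)\,aa^T.$$
Convexity of $\operatorname{Tr}B^4$ gives $\mathbb E\operatorname{Tr}(B^3\mathcal LB)\le0$. Put $p_a=a^TB^4a/|a|^2$, so that $|a^TB^3a|\le|a|^2p_a^{3/4}$. Young's inequality gives
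$$\frac d{d\tau}\mathbb E\operatorname{Tr}B^4\le\sum_a|a|^2\,\mathbb E\Big[-8w_a''p_a+|w_a'''|\big(3p_a+(a\cdot\nabla h_\tau)^4\big)\Big].$$

The function $g=a\cdot\nabla h_\tau$ is odd, and $|\nabla g|^4=|Ba|^4\le Kp_a$. If $w_a=V$, the expectation is at most $Km_a\mathbb Ep_a$ by the fourth-moment Poincaré inequality. If $w_a=m_a\cosh$, then $|w_a'''|\le w_a''=m_ac_a$. The negative term absorbs the first term of (11), and the same bound results. Both bounds hold up to exponentially small errors. Since $\sum m_a|a|^2p_a=\operatorname{Tr}B^4$, Gronwall's lemma gives
$$\mathbb E\operatorname{Tr}B^4=O(1/N)\quad\text{for bounded }\tau.$$

By Poincaré's inequality, $\operatorname{Var}(\nabla h\cdot\nabla h_\tau)\to0$ for bounded $\tau$, and $\operatorname{Var}h_T\le Ke^{-cT}+o(1)$. Now use
$$\operatorname{Cov}(h,e^{i\omega h})=i\omega\int_0^T\mathbb E\big[e^{i\omega h}\,\nabla h\cdot\nabla h_\tau\big]d\tau+\operatorname{Cov}(h_T,e^{i\omega h}),$$
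together with $\int_0^T\mathbb E\,\nabla h\cdot\nabla h_\tau\,d\tau=\operatorname{Var}h-\operatorname{Cov}(h,h_T)$. Let $N\to\infty$ and then $T\to\infty$. The characteristic function $\chi$ of $h-\mathbb Eh$ satisfies $\chi'=-\omega\operatorname{Var}(h)\chi+o(1)$, locally uniformly in $\omega$. This proves the lemma. ∎

**Lemma 6.** *Under $\mathbb P_*$, every limit point of the law of $x_{12}$ has density proportional to $\exp(-V(y)-\zeta y^2/2)$ for some $\zeta\ge0$.*

*Proof.* Condition on the couplings among the sites $4,\dots,N$. Let $y=(x_{12},x_{13},x_{23})$ and $z=(x_{ij})_{i\le3<j}$. Pair each configuration with the one in which the first three spins are reversed. Then $U$ takes the form
$$U_y=\sum_\sigma m_\sigma\cosh(a_\sigma\cdot z)\,e^{\varepsilon_\sigma/\sqrt N},\qquad a_\sigma=\frac\beta{\sqrt N}(\sigma_i\sigma_j)_{i\le3<j},\qquad\varepsilon_\sigma=\beta\sum_{i<j\le3}y_{ij}\sigma_i\sigma_j.$$
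The weights depend only on the conditioned couplings. Jensen's inequality in the first three spins gives $\sum m_\sigma\le U$. By Lemma 4, we may assume the hypothesis of Lemma 5.

The conditional density of $y$ is proportional to $\tilde\psi(y)e^{-\sum V(y_{ij})}$, where $\tilde\psi$ is the integral over $z$, normalized by $\tilde\psi(0)=1$. Along any line in $y$,
$$(\ln\tilde\psi)''=\operatorname{Var}\tilde U'-\mathbb E\tilde U''\le0,$$
by (8) in $z$ and the joint convexity of $\tilde U$. The gauge images of $y$ average to zero, so $\tilde\psi\le1$. For fixed $y$, replacing $\tilde U$ by $U$ costs an exponentially small error. Thus $\tilde\psi(y)=\psi(y)+o(1)$, with $\psi(y)=\mathbb E_\pi e^{U_0-U_y}$.

Expanding the exponential gives
$$U_y-U_0=h+k+O(N^{-3/2}U_0),\qquad k=\frac1{2N}\sum_\sigma m_\sigma\varepsilon_\sigma^2\cosh(a_\sigma\cdot z).$$
By Lemma 5, $h$ is asymptotically Gaussian and $\operatorname{Var}k=O(1/N)$. Also $\mathbb E_\pi e^{U_0}\le e^{\lambda/8}$, so $U_0/N$ has bounded exponential moments of every order.

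We have $2(U_y-U_0)\ge U_{2y}-U_0-KU_0/N$ and $\psi(2y)\le2$. Hölder's inequality therefore bounds the moment of order $3/2$ of $e^{U_0-U_y}$. This uniform integrability gives
$$\psi(y)=\exp\big(-\mathbb Eh-\mathbb Ek+\tfrac12\operatorname{Var}h\big)+o(1).$$
Here $\mathbb Eh$ is linear in $y$ and the other two terms are quadratic. Invariance under signed permutations of the three sites forces $\mathbb Eh=0$ and makes the exponent $-\zeta|y|^2/2$. The coefficient $\zeta$ is bounded, and $\zeta\ge-o(1)$ because $\tilde\psi\le1$.

By dominated convergence, every limit law of $(x_{12},x_{13})$ is a mixture over $\zeta$ of two independent copies of the stated density. By (8), $\operatorname{Var}_*\sum_jx_{1j}^2\le KN$, so $\operatorname{Cov}_*(x_{12}^2,x_{13}^2)\to0$. The second moment of the stated density is strictly monotone in $\zeta$. The mixture is therefore concentrated on one value. ∎

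We now integrate along the curve (7). Let
$$\Xi_N(t,\theta)=\frac1M\ln\int\exp\Big(-\sum V(x_{ij})-\tilde U\Big)dx.$$
For couplings of law $e^{-V}$, Lemma 4 gives
$$e^{-1}\,\mathbb P(F\le Nf)\le\mathbb Ee^{-\tilde U}\le2\,\mathbb P(F\le Nf+\ln\lambda).\tag{12}$$
The Gaussian case and continuity in $f$ therefore show that
$$\Xi_N(0,\theta)\to\sup_v\,[S(v)-\theta v/2],\qquad S(v)=D(0,v)-2\ell_f(v).$$
The function $S$ is concave, since it differs by a constant from the supremum in (1).

By (8), the second derivatives of $\Xi_N$ are bounded. Every subsequence thus has a further one converging, with first derivatives, to a function $\Xi$ with Lipschitz gradient. The gradient of $\Xi_N$ is $-(\mathbb E_*V_0(x_{12}),\mathbb E_*x_{12}^2/2)$. Lemma 6 turns this into the closed equation
$$\partial_t\Xi=\partial_tD(t,v),\qquad v=-2\partial_\theta\Xi.\tag{13}$$

By (6), optimality of $v_*$ in (2) says that $\theta(0)/2$ is a supergradient of $S$ at $v_*$. For small $|u|$ define
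$$\Theta(t,u)=\Xi(t,\theta(t)+u)+(\theta(t)+u)v_*/2-D(t,v_*).$$
Then $\Theta(0,\cdot)$ has a minimum at $u=0$, with value $-2\ell_f(v_*)$. Moreover $\partial_u\Theta=(v_*-v)/2$, while (7) and (13) give
$$\partial_t\Theta=\partial_tD(t,v)-\partial_tD(t,v_*)-(v-v_*)\,\partial_v\partial_tD(t,v_*).$$

Thus $\partial_t\Theta=\eta\,\partial_u\Theta$, where $\eta$ is Lipschitz and vanishes wherever $\partial_u\Theta$ does. The flow $\dot u=-\eta$ preserves $\Theta$ and acts by local homeomorphisms, so it carries local minima to local minima. The trajectory starting at $u=0$ therefore has zero velocity, and $\Theta(1,0)=\Theta(0,0)$. By (6), this reads
$$\Xi(1,\theta_1)-\Lambda(1,\theta_1)=-I_\mu(v_*)-2\ell_f(v_*)=-2L_\mu(f).$$
Since $M\sim N^2/2$, (12) and continuity in $f$ prove (3) for the smooth laws. This completes case (b).

To finish case (a) we remove the smoothness. Let $\mu,\mu'$ be symmetric and log-concave, with $d\mu'/d\mu$ nonincreasing in $|y|$ and at most $e^\delta$. As a function of one coupling, the conditional probability of $F\le Nf$ is log-concave by Prékopa's theorem and even by gauge symmetry. Changing the laws one coupling at a time gives
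$$\mathbb P_\mu(F\le Nf)\le\mathbb P_{\mu'}(F\le Nf)\le e^{\delta M}\,\mathbb P_\mu(F\le Nf).$$

Because $\ell_f$ is nondecreasing, (2) is unchanged if the supremum defining $I_\mu$ is restricted to $c\ge0$. For such $c$, the integrals of $e^{-cy^2/2}$ under $\mu'$ and $\mu$ have ratio between $1$ and $e^\delta$. Hence $|L_\mu-L_{\mu'}|\le\delta/2$.

Given any symmetric log-concave density, truncate the derivative of its potential, shift it slightly away from the origin, and mollify. This gives an admissible $V_0$. Then add $\theta_1y^2/2$ with $\theta_1$ small. Each of these two steps is a comparison of the above type with arbitrarily small $\delta$, which proves (3). Finally,
$$F(J)/\beta\le\max_\sigma\sum_{i<j}J_{ij}\sigma_i\sigma_j\le(F(J)+N\ln2)/\beta.$$
The zero-temperature version of (2) is continuous by the same concavity argument as before. Letting $\beta\to\infty$ completes the proof of the theorem. ∎

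In case (a) the theorem also determines the replicated partition function from which the calculation of [5] starts. For every $\alpha<0$, Laplace's method gives
$$-N^{-2}\ln\mathbb Ee^{\alpha NF(J)}\to\inf_{f>0}\,[L_\mu(f)-\alpha f].$$

Formula (2) shows exactly how much of the rate is universal. All the spin-glass physics is contained in $\ell_f$, and the law of the couplings only sets the price of lowering their empirical variance.

This has a consequence for small deviations. For $v\le1$ we have $I_\mu(v)\ge c(1-v)^2$, so $1-v_*\le K\sqrt{L_\mu(f)}$. Dilating $\nu$ by $v_*^{-1/2}$ multiplies $\mathcal P+\ln2$ by at most that factor. For two laws covered by the theorem, and $f$ near $f_{\rm typ}$, it follows that
$$L_{\mu'}\Big(f+K\sqrt{L_\mu(f)}\Big)\le L_\mu(f).$$
Hence an asymptotic relation $L_\mu(f_{\rm typ}-\Delta)\sim a\Delta^p$ with $p>2$ holds for all these laws, with the same $a$, as soon as it holds for one. This applies to the predicted exponent $12/5$, which we have not derived here.

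For $\pm1$ couplings our proof breaks down, because the constant $s$ in (8) vanishes as the peaks of the density become narrow. We conjecture that for sufficiently small deviations their rate is $\ell_f(1)$, the universal term alone.
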